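\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\res}{res}

\title{Sharp Last-Iterate Convergence Rates of LAMA\\ for Dual-Domain Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
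\maketitle

\begin{abstract}
The learned alternating minimization algorithm (LAMA) solves a nonconvex and nonsmooth reconstruction model whose regularizers are neural networks. Ding, Zhang, Wang, Ye and Chen proved that one subsequence of its iterates accumulates only at Clarke stationary points. We replace this conclusion by rates that hold at every iterate. If the networks are definable in an o-minimal structure, as they are for the usual smooth activations, then the objective values converge at the rate $O(k^{-2/5})$ and the Clarke stationarity residual is $O(k^{-1/5})$. A tolerance $\tau$ is met after $O(\tau^{-5/2})$ iterations, where the earlier analysis gives $O(\tau^{-4})$. The algorithm is unchanged, its learned step sizes are arbitrary, and no {\L}ojasiewicz exponent enters the rates. One semialgebraic problem in three variables attains all three bounds. We also show that an accelerated safeguard lowers the cost to $O(\tau^{-3/2})$ gradient evaluations. At the price of a logarithmic factor, the iterates of this variant converge to a single stationary point.
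\end{abstract}

\section{Introduction}

Dual-domain methods in tomography recover an image together with its complete measurement data. When the regularizers in the two domains are learned, the resulting variational problem is neither convex nor smooth. LAMA \cite{miccai,lama} smooths this problem, tries a learned alternating step, falls back on a line search if that step is rejected, and lowers the smoothing factor whenever the gradient is small. Each iteration is one phase of the network LAMA-Net, so a convergence rate for the algorithm relates the accuracy of the network to its depth.

The main result of Ding et al.\ \cite[Theorem 1]{lama} concerns the iterates at which the smoothing factor is lowered. It states that they have accumulation points and that these are Clarke stationary. It gives no rate and does not cover the other iterates, although a network of prescribed depth may stop at any of them.

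This paper determines the worst-case rate of the last iterate. Our results are as follows. (i) For definable networks, the $k$th iterate of LAMA has objective value within $O(k^{-2/5})$ of a stationary value and stationarity residual $O(k^{-1/5})$, and a tolerance $\tau$ is met in $O(\tau^{-5/2})$ iterations (Theorem~\ref{thm:main}). The theorem contains that of \cite{lama}. (ii) With an accelerated safeguard, the three exponents become $2/3$, $1/3$ and $3/2$, counted in gradient evaluations. A logarithmically relaxed reduction test also makes the whole sequence converge (Theorem~\ref{thm:acc}). (iii) For LAMA itself, the bounds in (i) are attained up to constant factors on one fixed problem (Theorem~\ref{thm:lower}).

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:background} states the model and the algorithm. Sections~\ref{sec:rates}, \ref{sec:acc} and \ref{sec:lower} prove (i), (ii) and (iii). Section~\ref{sec:conclusion} summarizes the results and their limits.

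\section{Related Work}\label{sec:related}

\subsection{Complexity of learned and smoothing algorithms}

The learnable descent algorithm \cite{lda} has one block of variables and complexity $O(\tau^{-3})$; see \cite{transfer} for a recent descendant. The closest analysis of LAMA is that of Chen, Liu and Zhang \cite{lpam}, who treat a more general two-block scheme. Their Lemma~1 bounds the number of iterations for a fixed smoothing factor, and for LAMA it yields $O(\tau^{-4})$. Variable smoothing methods attain $O(\tau^{-3})$ \cite{bw,long}. Accelerated proximal point methods for the equivalent nonconvex-concave minimax problem attain $O(\tau^{-5/2})$ up to logarithms \cite{km,ljj}. These bounds concern a selected iterate. They do not require definability and their constants are explicit, whereas ours depend on the dimension and the network through o-minimal finiteness theorems.

\subsection{Convergence under definability}

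The Kurdyka--{\L}ojasiewicz (KL) inequality \cite{kurdyka} gives finite length of the iterates for many descent methods, including proximal alternating linearized minimization \cite{palm}. Tao \cite{tao} and Xu, Li and Pong \cite{xlp} recently extended this theory to smoothing methods with prescribed schedules; without such geometric assumptions the iterates may diverge \cite{taoex}. The rates in \cite{xlp} depend on the KL exponent. That framework requires a decrease proportional to the squared step divided by the step size, which the line search of LAMA does not enforce. In fact, the trajectory in Section~\ref{sec:lower} has infinite length.

For the gradient method on one smooth definable function, Josz \cite{josz} showed that the smallest gradient norm is $o(1/k)$, whatever the KL exponent. We use definability for the same purpose, through a quantitative Sard estimate of Yomdin's type \cite{yc}. To handle the weak line search, we group iterations into windows and compare each window with a proximal point. This comparison adapts an idea of Davis and Drusvyatskiy \cite{dd}.

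\section{Background}\label{sec:background}

\subsection{The Dual-Domain Model}

Let $\y=(\x,\z)\in\R^n$ consist of an image and its full data, and let $\mathbf{s}_0$ be the observed data. The model of \cite{lama} minimizes
\begin{equation}\label{eq:model}
\Phi(\y)=f(\x,\z)+R(\x)+Q(\z),\qquad
f(\x,\z)=\tfrac12\|\mathbf{A}\x-\z\|^2+\tfrac\lambda2\|\mathbf{P}_0\z-\mathbf{s}_0\|^2,
\end{equation}
where $R$ and $Q$ are $(2,1)$-norms of the outputs of convolutional networks. Thus $R(\x)+Q(\z)=\sum_{i=1}^m\|\g_i(\y)\|$, and each feature $\g_i$ depends on one block only. We use the following assumptions, and nothing else about the form of $f$ and $\g_i$.

\begin{itemize}
\item[(A1)] $\nabla f$ is $L_f$-Lipschitz with $L_f>0$. Each $\g_i$ is differentiable, $\|\nabla\g_i\|\le M$, and $\nabla\g_i$ is $L_g$-Lipschitz.
\item[(A2)] $\Phi$ is coercive.
\item[(A3)] The restrictions of $f,\g_1,\dots,\g_m$ to all balls are definable in one o-minimal structure on the real field.
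\end{itemize}

Assumptions (A1) and (A2) are those used in the proofs of \cite{lama}. Assumption (A3) holds for all weights when the activation is semialgebraic, such as the piecewise quadratic smoothed ReLU of \cite{lda}. It also holds for analytic activations such as softplus, tanh and GELU, because restricted analytic functions generate an o-minimal structure \cite{vdm}.

\subsection{The Algorithm}

Following Nesterov \cite{nesterov}, LAMA replaces each norm by
\begin{equation}\label{eq:huber}
h_\eps(\g)=\max_{\|\w\|\le1}\Big\{\langle\w,\g\rangle-\frac\eps2\|\w\|^2\Big\}
=\begin{cases}\|\g\|^2/(2\eps),&\|\g\|\le\eps,\\ \|\g\|-\eps/2,&\|\g\|>\eps.\end{cases}
\end{equation}
This defines $R_\eps$, $Q_\eps$ and $\Phi_\eps=f+R_\eps+Q_\eps$. The method is given in Algorithm~\ref{alg}. The first line search starts at $t=1$. Later ones start either at $t=1$ or at the last accepted value of $t$; our results hold under both conventions.

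\begin{algorithm}[ht]
\caption{LAMA \cite{miccai,lama}}\label{alg}
\textbf{Input:} $\y_0$; $\eps_0,\sigma,\eta>0$; $\bar\alpha,\bar\beta,\delta,\rho,\gamma\in(0,1)$; learned step sizes $\alpha_k,\hat\alpha_k,\beta_k,\hat\beta_k$.
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$, with $\eps=\eps_k$,}
\STATE $\mathbf{b}=\z_k-\alpha_k\nabla_\z f(\x_k,\z_k)$, \quad $\ub^\z=\mathbf{b}-\hat\alpha_k\nabla Q_\eps(\mathbf{b})$.
\STATE $\mathbf{c}=\x_k-\beta_k\nabla_\x f(\x_k,\ub^\z)$, \quad $\ub^\x=\mathbf{c}-\hat\beta_k\nabla R_\eps(\mathbf{c})$.
\STATE \emph{Learned step.} Set $\y_{k+1}=\ub=(\ub^\x,\ub^\z)$ if
\[
\Phi_\eps(\y_k)-\Phi_\eps(\ub)\ge\eta\|\ub-\y_k\|^2\quad\text{and}\quad
\eta\|\nabla\Phi_\eps(\y_k)\|\le\|\ub^\x-\x_k\|+\|\ub^\z-\z_k\|.
\]
\STATE \emph{Safeguard.} Otherwise set $\y_{k+1}=\vb=(\vb^\x,\vb^\z)$, where
\[
\vb^\z=\z_k-t\bar\alpha\nabla_\z\Phi_\eps(\x_k,\z_k),\qquad
\vb^\x=\x_k-t\bar\beta\nabla_\x\Phi_\eps(\x_k,\vb^\z),
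\]
and $t$ is multiplied by $\rho$ until $\Phi_\eps(\y_k)-\Phi_\eps(\vb)\ge\delta\|\vb-\y_k\|^2$.
\STATE \emph{Reduction test.} Set $\eps_{k+1}=\gamma\eps$ if $\|\nabla\Phi_\eps(\y_{k+1})\|<\sigma\gamma\eps$, and $\eps_{k+1}=\eps$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Rate Analysis of LAMA}\label{sec:rates}

Assumptions (A1) and (A2) are in force from now on. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the iteration or the current smoothing factor. We write $\partial^c$ for the Clarke subdifferential and use two measures of accuracy.

\begin{definition}
(Stationarity residual) For $\y\in\R^n$, let
\[
\res(\y)=\inf\{\|\w-\y\|+\|\boldsymbol\xi\| : \w\in\R^n,\ \boldsymbol\xi\in\partial^c\Phi(\w)\}.
\]
\end{definition}

The residual is $1$-Lipschitz. Since the graph of $\partial^c\Phi$ is closed, it vanishes exactly at the Clarke stationary points, that is, where $\mathbf{0}\in\partial^c\Phi(\y)$.

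\begin{definition}
(Accurate point) A point $\y$ is $\tau$-accurate if $\|\nabla\Phi_\eps(\y)\|\le\tau$ for some $\eps\in(0,\tau]$.
\end{definition}

This is the usual stopping criterion for smoothing methods. Our first four lemmas do not use definability.

\begin{lemma}\label{lem:basic}
Let $\mu=L_f+mL_g$ and $L_\eps=\mu+mM^2/\eps$. The function $\Phi_\eps+\frac\mu2\|\cdot\|^2$ is convex, and $\nabla\Phi_\eps$ is $L_\eps$-Lipschitz. The map $(\y,\eps)\mapsto\Phi_\eps(\y)$ is $C^1$ for $\eps>0$, with
\[
-m/2\le\partial_\eps\Phi_\eps\le0,\qquad \Phi_\eps\le\Phi\le\Phi_\eps+m\eps/2.
\]
\end{lemma}

\begin{proof}
For $\|\w\|\le1$, the function $\langle\w,\g_i(\cdot)\rangle+\frac{L_g}2\|\cdot\|^2$ is convex, and a maximum of convex functions is convex. The gradient $\nabla h_\eps(\g)$ is the projection of $\g/\eps$ onto the unit ball, so the chain rule gives the constant $L_\eps$. The other claims follow from \eqref{eq:huber}, which shows that $h_\eps(\g)=\eps h_1(\g/\eps)$ and $\partial_\eps h_\eps=-\frac12\|\nabla h_\eps\|^2$.
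\end{proof}

Put $\db_k=\y_{k+1}-\y_k$, $\Delta_k=\Phi_{\eps_k}(\y_k)-\Phi_{\eps_k}(\y_{k+1})$ and $\D=\operatorname{diag}(\bar\beta\mathbf{I},\bar\alpha\mathbf{I})$. Both kinds of step can be written as perturbed gradient steps.

\begin{lemma}\label{lem:step}
There are constants $c_1,c_2,c_3>0$, numbers $t_k\in[c_3\eps_k,1]$ and vectors $\eb_k$ such that
\begin{equation}\label{eq:step}
\Delta_k\ge c_1\|\db_k\|^2,\qquad
\db_k=-t_k\D\big(\nabla\Phi_{\eps_k}(\y_k)+\eb_k\big),\qquad
\|\eb_k\|\le c_2\|\db_k\|.
\end{equation}
Consequently, $\Delta_k\ge c\,t_k\eps_k\|\nabla\Phi_{\eps_k}(\y_k)\|^2$.
\end{lemma}

\begin{proof}
Take $c_1=\min\{\eta,\delta\}$. For a learned step, let $t_k=1$ and $\eb_k=-\D^{-1}\db_k-\nabla\Phi_{\eps_k}(\y_k)$. The second acceptance condition gives $\|\eb_k\|\le(\|\D^{-1}\|+\sqrt2/\eta)\|\db_k\|$.

For a safeguard step, the descent lemma applied to each block gives
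\[
\Phi_{\eps_k}(\y_k)-\Phi_{\eps_k}(\vb)\ge(1/t-L_{\eps_k}/2)\|\vb-\y_k\|^2.
\]
Hence every $t\le(\delta+L_{\eps_k}/2)^{-1}$ is accepted. As $L_{\eps_k}$ is nondecreasing in $k$, under either convention the accepted value $t_k$ satisfies $t_k\ge\min\{1,\rho(\delta+L_{\eps_k}/2)^{-1}\}\ge c_3\eps_k$. The identity in \eqref{eq:step} holds with $\eb_k=(\nabla_\x f(\x_k,\z_{k+1})-\nabla_\x f(\x_k,\z_k),\mathbf{0})$, whose norm is at most $L_f\|\db_k\|$.

Finally, \eqref{eq:step} gives $t_k\|\nabla\Phi_{\eps_k}(\y_k)\|\le(\|\D^{-1}\|+c_2)\|\db_k\|$. Squaring and using $t_k\ge c_3\eps_k$ proves the last claim.
\end{proof}

Let $F_k=\Phi_{\eps_k}(\y_k)+m\eps_k/2$. By Lemma~\ref{lem:basic}, $F_k-F_{k+1}\ge\Delta_k$ and $F_k\ge\Phi(\y_k)\ge\min\Phi$. Therefore $F_k$ decreases to a limit $\Phi^*$, and $E_k=F_k-\Phi^*$ satisfies
\begin{equation}\label{eq:energy}
E_k\downarrow0,\qquad \Delta_k\le E_k-E_{k+1},\qquad |\Phi(\y_k)-\Phi^*|\le E_k+m\eps_k/2.
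\end{equation}
Fix a closed ball $\B$ containing $\{\Phi\le F_0\}$. It contains every $\w$ with $\Phi_{\eps_k}(\w)\le\Phi_{\eps_k}(\y_k)$ for some $k$, and in particular all iterates.

\emph{Stage $l$} is the set of indices $k$ with $\eps_k=\beps_l:=\eps_0\gamma^l$, and $k_l$ denotes its first index. At each later index of the stage, the reduction test has just failed, so $\|\nabla\Phi_{\beps_l}(\y_k)\|\ge\sigma\gamma\beps_l$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:floor}
\Delta_k\ge c\,t_k\beps_l^{\,3}\qquad\text{for all $k>k_l$ in stage $l$.}
\end{equation}
Since $t_k\ge c_3\beps_l$ and $\sum_k\Delta_k<\infty$, every stage is finite and $\eps_k\to0$.

The decrease in one step may be as small as $\eps^2\|\nabla\Phi_\eps\|^2$, so we consider many steps together. For $k$ in stage $l$, let $k^+$ be the least $j>k$ such that $t_k+\dots+t_{j-1}\ge1$ or $j=k_{l+1}$. The \emph{window} at $k$ consists of the iterations $k,\dots,k^+-1$. Its duration and its drop are
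\[
T_k=\sum_{j=k}^{k^+-1}t_j<2,\qquad W_k=\sum_{j=k}^{k^+-1}\Delta_j\le E_k.
\]
We call it \emph{full} if $T_k\ge1$. The drop of a full window controls a nearby gradient with no loss in $\eps$.

\begin{lemma}\label{lem:window}
For every $k$, with $\eps=\eps_k$, there is $\w_k\in\B$ such that
\begin{equation}\label{eq:near}
\|\w_k-\y_k\|^2\le CW_k,\qquad 0\le\Phi_\eps(\y_k)-\Phi_\eps(\w_k)\le CW_k.
\end{equation}
Moreover, $\|\nabla\Phi_\eps(\w_k)\|^2\le CW_k$ if the window at $k$ is full, and $\|\nabla\Phi_\eps(\w_k)\|<\sigma\gamma\eps$ otherwise.
\end{lemma}

\begin{proof}
We use the equivalent norm given by $\|\vb\|_*^2=\langle\D^{-1}\vb,\vb\rangle\ge\|\vb\|^2$. Take any $\w$ with $\Gamma:=\Phi_\eps(\y_k)-\Phi_\eps(\w)\ge0$, and put $r_j=\|\y_j-\w\|_*^2$. For $k\le j<k^+$, \eqref{eq:step} gives
\[
r_{j+1}=r_j+2t_j\langle\nabla\Phi_\eps(\y_j)+\eb_j,\w-\y_j\rangle+\|\db_j\|_*^2.
\]
By the convexity in Lemma~\ref{lem:basic},
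\[
\langle\nabla\Phi_\eps(\y_j),\w-\y_j\rangle\le\Phi_\eps(\w)-\Phi_\eps(\y_j)+\tfrac\mu2r_j\le W_k-\Gamma+\tfrac\mu2r_j.
\]
Also $2\langle\eb_j,\w-\y_j\rangle\le c_2^2\|\db_j\|^2+r_j$. With $C_1=(c_2^2+\|\D^{-1}\|)/c_1$, we obtain
\[
r_{j+1}\le\big(1+(\mu+1)t_j\big)r_j+2t_jW_k+C_1\Delta_j-2t_j\Gamma.
\]
Every partial product of the factors $1+(\mu+1)t_j$ over the window lies in $[1,\Lambda]$, where $\Lambda=e^{2(\mu+1)}$. We iterate the inequality, bounding these products by $\Lambda$ in the nonnegative terms and by $1$ in the last term. With $C_2=\Lambda(4+C_1)$, this gives
\begin{equation}\label{eq:key}
0\le r_{k^+}\le\Lambda r_k+C_2W_k-2T_k\Gamma.
\end{equation}

If the window is not full, then $k^+=k_{l+1}$, so $\w_k=\y_{k^+}$ passes the reduction test. Inequality \eqref{eq:key} with $\w=\y_k$ gives the first bound in \eqref{eq:near}, and the second is immediate.

If the window is full, let $\w=\w_k$ minimize the coercive function $\Phi_\eps+\Lambda\|\cdot-\y_k\|_*^2$. Comparison with $\y_k$ shows that $\Lambda r_k\le\Gamma$. Since $T_k\ge1$, \eqref{eq:key} yields $\Lambda r_k\le\Gamma\le C_2W_k$, which proves \eqref{eq:near}. The gradient bound follows from $\nabla\Phi_\eps(\w_k)=2\Lambda\D^{-1}(\y_k-\w_k)$.
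\end{proof}

To return to the nonsmooth objective, we use an estimate of Br{\o}ndsted--Rockafellar type; compare \cite[Lemma 2.2]{xlp}.

\begin{lemma}\label{lem:res}
For all $\w\in\R^n$ and $\eps>0$, we have $\res(\w)\le C(\|\nabla\Phi_\eps(\w)\|+\sqrt\eps)$.
\end{lemma}

\begin{proof}
Let $\hat\w$ minimize $\Phi+\mu\|\cdot-\w\|^2$, and put $r=\|\hat\w-\w\|$ and $\tau=\|\nabla\Phi_\eps(\w)\|$. By Lemma~\ref{lem:basic},
\[
\mu r^2\le\Phi(\w)-\Phi(\hat\w)\le\tfrac{m\eps}2+\Phi_\eps(\w)-\Phi_\eps(\hat\w)\le\tfrac{m\eps}2+\tau r+\tfrac\mu2r^2.
\]
Thus $r\le2\tau/\mu+\sqrt{m\eps/\mu}$. Since $2\mu(\w-\hat\w)\in\partial^c\Phi(\hat\w)$, we have $\res(\w)\le(1+2\mu)r$.
\end{proof}

We now turn to (A3). Sets described by first-order formulas in definable data are definable, so $\Phi_\eps(\y)$ and $\nabla\Phi_\eps(\y)$ are definable jointly in $(\y,\eps)\in\B\times(0,\eps_0]$. We need three standard facts \cite{vdd,vdm}.
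\begin{itemize}
\item[(O1)] The members of a definable family of subsets of $\R$ are unions of a uniformly bounded number of intervals. Points count as intervals.
\item[(O2)] After finitely many points are removed, the domain of a definable function of one variable splits into finitely many open intervals, on each of which the function is $C^1$ and monotone.
\item[(O3)] A definable family of nonempty sets has a definable selection.
\end{itemize}
The next lemma shows that few windows are possible. The first half of its proof is a quantitative Sard estimate in the spirit of \cite{yc}.

\begin{lemma}\label{lem:count}
Assume \textup{(A3)} and fix $K>0$. There is $C$ with the following property for all $\eps\in(0,\eps_0]$ and $\tau>0$. Let $(s_j-a_j,s_j)$, $1\le j\le N$, be disjoint intervals with $\tau^2\le a_j\le K$. Suppose that for each $j$ some $\w\in\B$ satisfies
\[
|\Phi_\eps(\w)-s_j|\le Ka_j,\qquad\|\nabla\Phi_\eps(\w)\|^2\le Ka_j.
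\]
Then $N\le C/\tau$.
\end{lemma}

\begin{proof}
For $r>0$, let $V(\eps,r)=\{\Phi_\eps(\y):\y\in\B,\ \|\nabla\Phi_\eps(\y)\|\le r\}$. By (O1), this set is a union of at most $J$ intervals, with $J$ independent of $(\eps,r)$. We claim that their total length is at most $Cr$.

By (O3), we can select $\xi(s)\in\B$ for $s\in V(\eps,r)$, definably in $(\eps,r,s)$, with $\Phi_\eps(\xi(s))=s$ and $\|\nabla\Phi_\eps(\xi(s))\|\le r$. By (O2), we may differentiate at all but finitely many $s$, which gives $1\le r\sum_{i=1}^n|\xi_i'(s)|$. For each $i$ and each sign, consider the set of $s$ near which $\xi_i$ is $C^1$ with derivative of that sign. By (O1), it consists of at most $J'$ intervals, with $J'$ independent of $(\eps,r)$. On each of them, $\int|\xi_i'|\le\operatorname{diam}\B$. The length of $V(\eps,r)$ is therefore at most $2nJ'r\operatorname{diam}\B$, as claimed.

Now consider the indices with $r^2\le a_j<4r^2$; there are none unless $r\le\sqrt K$. The corresponding points $s_j$ are at least $r^2$ apart. They lie within $4Kr^2$ of $V(\eps,2\sqrt K r)$, and hence in at most $J$ intervals of total length at most $Cr+8JKr^2$. Their number is at most $C/r+8JK+J\le C'/r$. Summing over $r=2^i\tau$, $i\ge0$, completes the proof.
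\end{proof}

The last lemma is a KL inequality that is uniform in the smoothing factor. The proof follows Kurdyka's curve selection argument \cite{kurdyka}. As in \cite{tao}, the smoothing factor is treated as a variable.

\begin{lemma}\label{lem:kl}
Assume \textup{(A3)}. There are $\bar s>0$ and a nonincreasing integrable function $\omega:(0,\bar s)\to(0,\infty)$ with the following property. If $\y\in\B$, $\eps\in(0,\eps_0]$ and $s=\Phi_\eps(\y)-\Phi^*$, then
\begin{align}
\omega(s)\|\nabla\Phi_\eps(\y)\|&\ge1&&\text{whenever }\eps\le s<\bar s,\label{eq:kl}\\
s&\le\eps+C\|\nabla\Phi_\eps(\y)\|&&\text{whenever }s<\bar s.\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
For $s>0$, let $S(s)=\{(\y,\eps)\in\B\times(0,\eps_0]:\eps\le s=\Phi_\eps(\y)-\Phi^*\}$. By (O1), either $S(s)$ is empty for all small $s$, in which case $\omega=1$ satisfies \eqref{eq:kl}, or it is nonempty for all small $s$.

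In the second case, let $\chi(s)$ be the infimum of $\|\nabla\Phi_\eps(\y)\|$ over $S(s)$. Select definably $(\xi(s),e(s))\in S(s)$ at which this norm is less than $\chi(s)+s$. On a small interval $(0,\bar s)$, the functions $\chi$, $e$ and $\xi_i$ are $C^1$ and monotone, and $\chi(s)-s$ has constant sign. Then $\|\xi'\|$ is integrable because $\xi$ is bounded, and $e'\ge0$ because $0<e(s)\le s$. Differentiating $\Phi_{e(s)}(\xi(s))=\Phi^*+s$ and using $\partial_\eps\Phi_\eps\le0$ gives
\[
1\le(\chi(s)+s)\|\xi'(s)\|.
\]
Since $1/s$ is not integrable, we must have $\chi(s)>s$. Hence $1/\chi\le2\|\xi'\|$ is integrable. If $1/\chi$ is nonincreasing, take $\omega=1/\chi$. Otherwise it is bounded near $0$, and a constant $\omega$ works after $\bar s$ is decreased. This proves \eqref{eq:kl}.

For $\eps\le s<\bar s$, multiply \eqref{eq:kl} by $s$ and use $s\,\omega(s)\le\int_0^{\bar s}\omega$ to obtain \eqref{eq:gap}. For $s<\eps$, \eqref{eq:gap} is trivial.
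\end{proof}

These lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}. Let $\{\y_k\}$ be generated by Algorithm~\ref{alg} from any initial point and with any learned step sizes. Then $\{\y_k\}$ is bounded, $\Phi(\y_k)\to\Phi^*$ and $\res(\y_k)\to0$. Thus each accumulation point is Clarke stationary with value $\Phi^*$.

If \textup{(A3)} also holds, there is $C$ such that, for every $k\ge1$,
\begin{equation}\label{eq:rates}
\eps_k\le Ck^{-2/5},\qquad|\Phi(\y_k)-\Phi^*|\le Ck^{-2/5},\qquad\res(\y_k)\le Ck^{-1/5}.
\end{equation}
For every $\tau\in(0,1]$, a $\tau$-accurate point is reached within $C\tau^{-5/2}$ iterations.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:res} at the point $\w_k$ of Lemma~\ref{lem:window}. Since the residual is $1$-Lipschitz and $W_k\le E_k$, together with \eqref{eq:energy} we get
\begin{equation}\label{eq:both}
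|\Phi(\y_k)-\Phi^*|+\res(\y_k)^2\le C(E_k+\eps_k).
\end{equation}
The right side tends to zero, which proves the first part.

Assume (A3). Split stage $l$ into the consecutive windows at $k_l$, $k_l^+$, $(k_l^+)^+$, and so on. Every window other than the first and the last is full, and by \eqref{eq:floor} its drop is at least $c\beps_l^{\,3}$. The intervals $(\Phi_{\beps_l}(\y_k)-W_k,\Phi_{\beps_l}(\y_k))$ belonging to these windows are disjoint and have length at most $E_0$. By Lemmas~\ref{lem:window} and \ref{lem:count}, the stage has at most $2+C\beps_l^{\,-3/2}$ windows. Each window has at most $2/(c_3\beps_l)$ iterations. Hence $k_{l+1}-k_l\le C\beps_l^{\,-5/2}$, and summing a geometric series gives
\begin{equation}\label{eq:count}
k_{l+1}\le C\beps_l^{\,-5/2}.
\end{equation}
This proves the first bound in \eqref{eq:rates}. It also proves the last assertion, because $\y_{k_{l+1}}$ is $\tau$-accurate as soon as $\max\{1,\sigma\}\beps_l\le\tau$.

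For large $l$, we have $\Phi_{\beps_{l-1}}(\y_{k_l})-\Phi^*\le E_{k_l-1}<\bar s$. Inequality \eqref{eq:gap} and the reduction test then show that every $k$ in stage $l$ satisfies
\begin{equation}\label{eq:Ek}
E_k\le\Phi_{\beps_{l-1}}(\y_{k_l})-\Phi^*+\tfrac m2\beps_{l-1}
\le C\big(\beps_{l-1}+\|\nabla\Phi_{\beps_{l-1}}(\y_{k_l})\|\big)\le C\eps_k.
\end{equation}
After enlarging $C$, we have $E_k\le C\eps_k$ for all $k$. Now \eqref{eq:both} gives the other two bounds in \eqref{eq:rates}.
\end{proof}

\begin{remark}
The depth bound $C\tau^{-5/2}$ is uniform over families of inputs and networks. Let the weights $\Theta$, the data $\mathbf{s}_0$ and the initial point vary in a bounded set, and suppose that $f$ and $\g_i$ are definable jointly in $(\y,\Theta,\mathbf{s}_0)$ on balls. Suppose also that the constants in (A1), the ball $\B$ and a bound on $F_0-\min\Phi$ can be chosen in common. The proof of Lemma~\ref{lem:count} applies with $(\Theta,\mathbf{s}_0)$ as additional parameters, and \eqref{eq:count} does not use Lemma~\ref{lem:kl}. So one constant in \eqref{eq:count} serves the whole family and all learned step sizes.
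\end{remark}

\section{LAMA with an Accelerated Safeguard}\label{sec:acc}

In \eqref{eq:count}, a factor $\eps^{-1}$ is the length of a window and a factor $\eps^{-3/2}$ is the number of windows. A different safeguard reduces both and leaves the learned step intact. It solves a convex proximal subproblem by momentum, as in \cite{dp,km}.

We use two published bounds. Let $\psi$ be convex with $L$-Lipschitz gradient and minimizer $\vb^*$. After $I$ steps from $\vb_0$, Nesterov's fast gradient method (FGM) satisfies
\[
\psi(\vb_I)-\psi(\vb^*)\le2L\|\vb_0-\vb^*\|^2/I^2;
\]
see \cite{fista}. After $I$ steps from $\vb_0$, the method OGM-G of Kim and Fessler \cite{kf} satisfies
\[
\|\nabla\psi(\vb_I)\|^2\le4L\big(\psi(\vb_0)-\psi(\vb^*)\big)/I^2.
\]
Both use one gradient per step. The idea of running them in succession is from \cite{nggd}.

Fix $\theta\ge0$. \emph{Accelerated LAMA} is Algorithm~\ref{alg} with two changes.
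\begin{enumerate}
\item In the safeguard, let $\psi=\Phi_\eps+\mu\|\cdot-\y_k\|^2$, $L=L_\eps+2\mu$ and $I=\lceil\sqrt{6L/\mu}\,\rceil$. Obtain $\y_{k+1}$ by $I$ steps of FGM on $\psi$ from $\y_k$, followed by $I$ steps of OGM-G.
\item In stage $l$, the threshold of the reduction test is $\tau_l=\sigma\gamma\beps_l(l+1)^\theta$.
\end{enumerate}
For $\theta=0$ the test is the original one. Let $N_k\ge k$ be the number of gradient evaluations used to compute $\y_k$.

\begin{theorem}\label{thm:acc}
Under \textup{(A1)--(A3)}, the iterates of accelerated LAMA are bounded, and there are $\Phi^*$ and $C$ such that
\[
|\Phi(\y_k)-\Phi^*|+\res(\y_k)^2\le CN_k^{-2/3}(\log N_k)^{\theta/3}\qquad(k\ge2).
\]
If $\theta=0$, a $\tau$-accurate point is reached with $O(\tau^{-3/2})$ gradient evaluations. If $\theta>1$, then $\sum_k\|\y_{k+1}-\y_k\|<\infty$ and $\{\y_k\}$ converges to a Clarke stationary point.
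\end{theorem}

\begin{proof}
Consider a safeguard step, and put $r=\|\y_k-\vb^*\|$. The two cited bounds give $\|\nabla\psi(\y_{k+1})\|\le\sqrt8Lr/I^2\le\mu r/2$. Since $\psi$ is $\mu$-strongly convex,
\[
\|\y_{k+1}-\vb^*\|\le r/2,\qquad
\psi(\y_{k+1})-\psi(\vb^*)\le\mu r^2/8\le\psi(\y_k)-\psi(\vb^*).
\]
It follows that $\|\db_k\|\ge r/2$, $\Delta_k\ge\mu\|\db_k\|^2$ and $\|\nabla\Phi_{\eps_k}(\y_{k+1})\|\le3\mu\|\db_k\|$. Set $\w_k=\y_{k+1}$ for a safeguard step and $\w_k=\y_k$ for a learned step. In both cases,
\begin{equation}\label{eq:single}
\|\db_k\|^2+\|\nabla\Phi_{\eps_k}(\w_k)\|^2\le C\Delta_k,\qquad
0\le\Phi_{\eps_k}(\y_k)-\Phi_{\eps_k}(\w_k)\le\Delta_k.
\end{equation}
Thus one iteration now does the work of a full window. Define $\Phi^*$, $E_k$ and $\B$ as before. Then \eqref{eq:energy} and \eqref{eq:both} remain valid, and Lemmas~\ref{lem:count} and \ref{lem:kl} do not depend on the algorithm.

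If $k$ is neither first nor last in stage $l$, both $\y_k$ and $\y_{k+1}$ fail the reduction test. By \eqref{eq:single}, $\Delta_k\ge c_4\tau_l^2$ for a constant $c_4>0$. Lemma~\ref{lem:count} shows that the stage has at most $2+C/\tau_l\le C'/\tau_l$ iterations. Each costs $O(\beps_l^{\,-1/2})$ gradients. Hence, for $k\le k_{l+1}$,
\begin{equation}\label{eq:Nk}
N_k\le C\sum_{j=0}^l\beps_j^{\,-3/2}(j+1)^{-\theta}\le C\beps_l^{\,-3/2}(l+1)^{-\theta}\le C\tau_l^{-3/2}(l+1)^{\theta/2},
\end{equation}
where the second inequality uses $(l+1)/(j+1)\le l-j+1$. For $\theta=0$ this gives the stated complexity.

Let $k\ge2$ lie in stage $l$. The argument for \eqref{eq:Ek} now gives $E_k+\eps_k\le C\tau_l$. If $\gamma^{l/2}\ge1/N_k$, then $l+1\le C\log N_k$, and \eqref{eq:Nk} yields $\tau_l\le CN_k^{-2/3}(\log N_k)^{\theta/3}$. Otherwise $\tau_l\le C\gamma^{l/2}\le C/N_k$. In both cases the rate follows from \eqref{eq:both}.

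Let $\theta>1$. By \eqref{eq:single}, it suffices to prove $\sum_k\sqrt{\Delta_k}<\infty$. Discard the finitely many $k$ with $E_k\ge\bar s$. Each stage has at most two indices with $\Delta_k<c_4\tau_l^2$, and these contribute at most $C\sum_l\tau_l<\infty$. The remaining indices are of three kinds.

(a) If $E_k\le(2m+2)\eps_k$, use $\sqrt{\Delta_k}\le C\Delta_k/\tau_l$. By \eqref{eq:energy}, these $\Delta_k$ sum to at most $(2m+2)\beps_l$ in stage $l$. Their contribution is at most $C\sum_l(l+1)^{-\theta}<\infty$.

(b) If $\Delta_k\ge E_k/4$, then $\sqrt{\Delta_k}\le2\Delta_k/\sqrt{E_k}$.

(c) Otherwise $s=\Phi_{\eps_k}(\w_k)-\Phi^*$ satisfies
\[
E_k\ge s\ge E_k-m\eps_k/2-\Delta_k\ge E_k/2\ge\eps_k.
\]
By \eqref{eq:kl} and \eqref{eq:single}, $\sqrt{\Delta_k}\le C\omega(E_k/2)\Delta_k$.

In cases (b) and (c), monotonicity and \eqref{eq:energy} give
\[
\sqrt{\Delta_k}\le C\int_{E_{k+1}}^{E_k}\big(s^{-1/2}+\omega(s/2)\big)\,ds,
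\]
and these integrals have a finite sum. So $\{\y_k\}$ converges, and its limit is stationary because $\res(\y_k)\to0$.
\end{proof}

\section{A Worst-Case Test Problem}\label{sec:lower}

We return to Algorithm~\ref{alg} and show that Theorem~\ref{thm:main} is sharp. The problem has three variables. The first changes sign once per stage. Its sign drives the second slowly across an interval. The third oscillates just enough to make the reduction test fail during the crossing.

\subsection{Setup}

Let $\x=(p,q)\in\R^2$ and $\z=z\in\R$. In \eqref{eq:model}, take $\mathbf{A}=0$, $\mathbf{P}_0=1$, $\mathbf{s}_0=0$ and $\lambda=1$, so that $f=z^2$. Put $\kappa=1/200$ and $U(q)=\frac12\max\{|q|-1,0\}^2$. Near the box $\Omega=\{|p|\le1,\ |q|\le2,\ |z|\le1\}$, define the scalar features
\[
g_1=p^2\sqrt{1+6\kappa pq},\qquad g_2=2-\frac{p^2}8-\frac{5\kappa}8p^3q+U(q),\qquad g_3=z,\qquad g_4=2-z^2.
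\]
To extend them globally, multiply $g_1,g_2$ by a cutoff in $\x$ supported in $\{|p|\le2,\ |q|\le3\}$, and $g_4$ by a compactly supported cutoff in $z$. We choose both cutoffs $C^2$, piecewise polynomial, and equal to $1$ near $\Omega$. Add the feature $g_5=\max\{\|\x\|-3,0\}^2/(1+\|\x\|)$, which vanishes near $\Omega$. All features are semialgebraic with bounded Lipschitz gradients, and $\Phi\ge z^2+g_5$. Hence (A1)--(A3) hold.

The parameters of the algorithm are
\[
\gamma=\rho=\tfrac14,\qquad\delta=\tfrac12,\qquad\eta=\tfrac1{32},\qquad\bar\alpha=\bar\beta=2\eps_0,\qquad\sigma=4\zeta,\quad\text{where }\zeta=\kappa\,8^{-5/2}.
\]
The reduction threshold is therefore $\zeta\eps$. Below, the constants in $O(\cdot)$ are absolute, and $\eps_0$ is fixed and sufficiently small.

At points of $\Omega$ with $p^2\le\eps/2$, we have $g_1<\eps$ and $g_2,g_4\ge1$. At such points,
\begin{align}
\Phi_\eps&=\frac{p^4}{2\eps}-\frac{p^2}8+\kappa qp^3\Big(\frac{3p^2}\eps-\frac58\Big)+U(q)+h_\eps(z)+4-\eps,\label{eq:ex}\\
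\partial_p\Phi_\eps&=p\Big(\frac{p^2}\eps-\frac18\Big)(2+15\kappa pq).\label{eq:exp}
\end{align}
In particular, at $p=-\sqrt{\eps/8}$,
\begin{equation}\label{eq:G}
\partial_p\Phi_\eps=0,\qquad\partial_q\Phi_\eps=G(q):=2\zeta\eps^{3/2}+U'(q).
\end{equation}

\subsection{Sharpness of the rates}

\begin{theorem}\label{thm:lower}
For this problem there are an initial point, learned step sizes and $c>0$ such that Algorithm~\ref{alg} satisfies, for every $k\ge1$,
\[
\eps_k\ge ck^{-2/5},\qquad\Phi(\y_k)-\Phi^*\ge ck^{-2/5},\qquad\res(\y_k)\ge ck^{-1/5}.
\]
Moreover, if $k\ge1$ and $\y_k$ is $\tau$-accurate with $\tau\le1$, then $k\ge c\tau^{-5/2}$.
\end{theorem}

\begin{proof}
We show by induction that stage $l$, with $\eps=\beps_l$, starts at a point satisfying
\begin{equation}\label{eq:state}
(-1)^lp=\sqrt{\eps/2},\qquad1\le(-1)^lq\le1+16\zeta\eps^{3/2},\qquad|z|=8\zeta\eps^2.
\end{equation}
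If $t$ is carried over between line searches, the induction also includes $2\eps_0t=2\eps$. Choose $\y_0$ to satisfy \eqref{eq:state} for $l=0$. Since \eqref{eq:ex} is invariant under $(p,q)\mapsto(-p,-q)$, it is enough to treat even $l$.

\emph{The first iteration of the stage.} Choose
\[
\alpha_k=\frac14,\qquad\hat\alpha_k=\frac3{4(1/\eps-2)},\qquad\beta_k=3,\qquad\hat\beta_k=\frac4{2+15\kappa pq}.
\]
We have $\nabla_\x f=0$ and $Q_\eps'(z)=(1/\eps-2)z$ for $|z|\le\eps$. By \eqref{eq:ex} and \eqref{eq:exp}, the learned point is
\[
\ub=\big(-p/2,\ 1+O(\eps^{3/2}),\ z/8\big).
\]
The decrease of $\Phi_\eps$ is $\frac9{128}\eps+O(\eps^{3/2})$, and the squared step is $\frac98\eps+O(\eps^3)$. The gradient at $\y_k$ has norm $\frac34p+O(\eps)$, while the step has norm at least $\frac32p$. So both acceptance conditions hold. The new point satisfies
\begin{equation}\label{eq:inner}
p=-\sqrt{\eps/8},\qquad|z|=\zeta\eps^2,\qquad0<G(q)\le C_0\eps^{3/2},
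\end{equation}
with an absolute constant $C_0$. At any such point $|\partial_z\Phi_\eps|=\zeta\eps$, so the reduction test fails.

\emph{The remaining iterations.} At a point satisfying \eqref{eq:inner} the gradient is nonzero. We can therefore choose positive learned step sizes so small that the second acceptance condition fails. With $s=2\eps_0t$ and $G=G(q)$, the safeguard tries
\[
\vb(s)=\big(p,\ q-sG,\ (1-s/\eps)z\big).
\]
This point lies in $\Omega$ for $0\le s\le1/2$. It is accepted exactly when
\[
\Psi(s):=\Phi_\eps(\vb(s))-\Phi_\eps(\y_k)+\tfrac12\|\vb(s)-\y_k\|^2\le0.
\]
By \eqref{eq:ex}, $\Psi$ is convex on $[0,1/2]$, and $\Psi(0)=0$. Since $U'$ is nondecreasing and $1$-Lipschitz, the variable $q$ contributes to $\Psi(s)$ an amount between $-sG^2$ and $-sG^2/2$. For the same reason,
\begin{equation}\label{eq:Gmono}
0<(1-s)G\le G(q-sG)\le G.
\end{equation}
For $0<r\le8$, the last coordinate of $\vb(r\eps)$ stays in the quadratic range of $h_\eps$. Thus
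\[
\Psi(r\eps)=\tfrac12r(r-2)\zeta^2\eps^3+\tfrac12r^2\zeta^2\eps^4-\vartheta r\eps G^2\qquad\text{for some }\vartheta\in[\tfrac12,1].
\]
The last two terms are $O(\eps^4)$, so $\Psi(8\eps)>0$ and $\Psi(\eps/2)<0$. By convexity, every trial step $s\ge8\eps$ is rejected. The trial steps have the form $2\eps\cdot4^j$ with $j$ an integer, so under either convention the search reaches $s=2\eps$. There,
\[
\Psi(2\eps)=2\eps\big(\zeta^2\eps^3-\vartheta G^2\big).
\]
As long as $q\ge-1$, we have $G\ge2\zeta\eps^{3/2}$, and this step is accepted. Whenever it is accepted, it maps $z$ to $-z$ and, by \eqref{eq:Gmono}, preserves \eqref{eq:inner}. The stage then continues.

Every stage is finite, so the step $2\eps$ is eventually rejected, necessarily at a point with $q<-1$. The step $\eps/2$ is then accepted and halves $z$. The new gradient has norm at most $\zeta\eps/2+C_0\eps^{3/2}<\zeta\eps$, and the stage ends. Since $G$ is still positive, the final point satisfies
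\[
p=-\sqrt{\eps/8},\qquad-1-2\zeta\eps^{3/2}<q<-1,\qquad|z|=\zeta\eps^2/2.
\]
This is \eqref{eq:state} for $l+1$, and the last accepted step is $\eps/2=2\beps_{l+1}$. The induction is complete.

\emph{The rates.} In stage $l$, the variable $q$ travels a distance of at least $2$ in steps of size $O(\beps_l^{\,5/2})$, apart from one step of size $O(\beps_l^{\,3/2})$. So the stage has at least $c\beps_l^{\,-5/2}$ iterations. Applied to the stage preceding $k$, this gives $\eps_k\ge ck^{-2/5}$; in stage $0$ that bound is trivial.

On $\Omega$ we have
\[
\Phi=4+\tfrac78p^2+O(|p|^3)+U(q)+|z|,\qquad\partial_p\Phi=\tfrac74p+O(p^2).
\]
Along the iterates, $\eps_k/8\le p_k^2\le\eps_k/2$ and $U(q_k)+|z_k|\to0$. Hence $\Phi^*=4$ and $\Phi(\y_k)-\Phi^*\ge\eps_k/16$. Near $\Omega$, the function $\Phi-|z|$ is $C^1$. At every point within $|p_k|/2$ of $\y_k$, each Clarke subgradient therefore has first component $\partial_p\Phi$, of modulus at least $|p_k|/2$. It follows that $\res(\y_k)\ge|p_k|/2\ge\sqrt{\eps_k/32}$.

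Finally, by Lemma~\ref{lem:res}, a $\tau$-accurate point with $\tau\le1$ has residual at most $C\sqrt\tau$. This proves the last claim.
\end{proof}

In this example $\Phi$ grows at least quadratically away from the segment of local minimizers $\{0\}\times[-1,1]\times\{0\}$, so quadratic growth does not improve the rates. The iterates cross this segment in every stage. For this reason Theorem~\ref{thm:main} bounds values and residuals, and cannot bound the distance to a limit.

\section{Conclusion}\label{sec:conclusion}

On definable problems, the worst-case last-iterate rates of LAMA are exactly $k^{-2/5}$ for the objective value and $k^{-1/5}$ for the stationarity residual, and its worst-case complexity has order $\tau^{-5/2}$. An accelerated safeguard reduces the complexity to $O(\tau^{-3/2})$ and, with a slightly relaxed reduction test, gives convergence to one stationary point.

These results have limits. The value $\Phi^*$ is stationary but need not be the global minimum, and the constants are not explicit. The lower bound uses tuned step sizes and semialgebraic features that we do not claim arise from a trained convolutional network. The accelerated method needs an upper bound on the constants in (A1), and we do not claim that its exponent is optimal.

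\end{document}
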